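# Counting Column Communities Beyond the Rank in Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic co-blockmodel with $K_y$ row communities and $K_z>K_y$ column communities has an expected adjacency matrix of rank $K_y$, so its spectrum does not show $K_z$. We ask how large $K_z$ can be and still be estimated when the columns are too sparse for exact recovery. For generic parameters, we prove that the answer is the generic Waring rank of forms in $K_y+1$ variables whose degree is the largest column degree $\Delta$. When degrees are bounded this answer is exact, including the Alexander–Hirschowitz exceptions. When $\Delta$ grows, ratio-consistent estimation has a sharp threshold at $K_z=\Delta^{K_y}/(K_y+1)!$. We then treat the degree-corrected model, where arbitrarily mild heterogeneity lowers the threshold to $\Delta^{K_y-1}/(K_y-1)!$. The estimator fits diagonal-deleted moment tensors and assigns no labels.

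## 1. Introduction

Bipartite networks record links between two kinds of objects, such as authors and papers or products and customers. The two sides need not have the same number of communities, and one side is often observed through very few links per node.

The standard models for such data are the stochastic co-blockmodel (ScBM) and its degree-corrected version (DCScBM) of Rohe et al. (2016). They have $n_y$ rows in $K_y$ communities, $n_z$ columns in $K_z\ge K_y$ communities, and edge probabilities of order $\rho$.

Much is known about recovering the rows. Florescu and Perkins (2016) used the diagonal-deleted Gram matrix for this purpose. Cai et al. (2021), Ndaoud et al. (2022) and Braun and Tyagi (2023) obtained exact recovery even when the average column degree $s=n_y\rho$ tends to zero. Qing (2026) gave guarantees under DCScBM, and remarked that the column labels cannot be recovered when $K_z>K_y$, because the signal has only $K_y$ dimensions. At logarithmic degrees the rank is in fact no obstacle: the guarantees of Zhou and Amini (2020) need no rank condition. When $s=o(\log n_z)$, many columns are isolated and exact recovery fails at any rank.

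This leaves open whether the rank limits what a sparse network reveals about its columns. The most basic case is: *how many column communities can be counted with only $K_y$ row communities?* The closest result we know is that of Yang et al. (2026), who select $(K_y,K_z)$ consistently by cross-validation under separation conditions. Their method clusters the columns, and their Assumption 4 requires $s\gg K_z^4$. It does not cover bounded or vanishing $s$.

In this paper we answer the question for fixed $K_y\ge2$ and generic parameters, with matching upper and lower bounds. The results cover all densities from $n_yn_z\rho^2\to\infty$ up to $s=o(\log n_z)$. The largest countable $K_z$ is as follows.

| | Column degrees up to a fixed $r$ | Column degrees up to $\Delta\to\infty$ |
|---|---|---|
| ScBM | generic Waring rank $g(K_y,r)$ | $(1+o(1))\,\Delta^{K_y}/(K_y+1)!$ |
| DCScBM | generic simultaneous Waring rank $g^{\rm dc}(K_y,r)$ | $(1+o(1))\,\Delta^{K_y-1}/(K_y-1)!$ |

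Counting means $\widehat K_z=K_z$ in the first regime and $\widehat K_z/K_z\to1$ in the second. Since $\Delta\gg s$, the ScBM threshold is much larger than $s^{K_y}$.

Several ingredients are borrowed. With known row labels, a column resembles a grouped sample from a mixture, as studied by Vandermeulen and Scott (2019) and Vandermeulen and Saitenmacher (2022). Algebraic methods for generic identifiability are well established (Allman et al., 2009; Améndola et al., 2018). So are lower bounds by moment matching (Wu and Yang, 2016) and cut-norm concentration for sparse graphs (Guédon and Vershynin, 2016). The main new work is in the growing regime, where qualitative identifiability is not enough. There we use the integrality of interpolation determinants to make the Alexander–Hirschowitz theorem quantitative.

Section 2 treats ScBM and Section 3 treats DCScBM. Section 4 evaluates the thresholds and Section 5 concludes. The appendices contain the proofs.

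**Notation.** We write $K=K_y$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{vol}$ is Lebesgue measure. For symmetric $M$, put $\|M\|_\square=\max_{\|x\|_\infty\le1}|x^\top Mx|$. The map $\mathcal P_{\text{off-diag}}$ sets the diagonal to zero. Limits are taken as $n_y\to\infty$. Constants $c,C>0$ depend only on quantities that are held fixed.

## 2. Stochastic Co-Blockmodels

### 2.1 Model and Algorithm

**Definition 1.** Fix $K\ge2$. An ScBM with $K_z\ge K$ column communities consists of:

- row labels $y_i\in[K]$, with membership matrix $Y$, each label being used at least $cn_y$ times;
- a matrix $B=(b_1,\dots,b_{K_z})\in[0,1]^{K\times K_z}$ of rank $K$ with distinct columns;
- weights $w\in(0,1]^{K_z}$ with sum $|w|$, and a sparsity parameter $\rho\in(0,1]$.

The column labels are independent, with $\mathbb P(z_j=l)=w_l/|w|$. Given the labels, the entries $A_{ij}\sim\mathrm{Bernoulli}(\rho B_{y_iz_j})$ are independent.

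Estimators are given $A$, $K$ and $\rho$. Since $B$ is unknown, $\rho$ only specifies the order of the edge probabilities. Our lower bounds hold even if $Y$ is also given. Throughout, we assume
$$
n_y\le n_z\le n_y^{C},\qquad \Lambda:=n_yn_z\rho^2\to\infty,\qquad s:=n_y\rho=o(\log n_z).\tag{1}
$$
Define
$$
\Delta:=\max\{t\in\mathbb N:\ n_zs^t/t!\ge1\}.
$$
The ratio in this definition bounds the expected number of $t$-edge stars centred at columns, and one may think of $\Delta$ as the largest column degree. Every sequence satisfying (1) has a subsequence in one of two regimes.

- **Bounded regime:** for a fixed $r\ge2$, we have $n_zs^r\to\infty$ and $n_zs^{r+1}=O(1)$.
- **Growing regime:** $\Delta\to\infty$.

Let $x_j=b_{z_j}$ and $T_t=\mathbb E\,x_j^{\otimes t}$. For a given order $d$, identify $T=(T_0,\dots,T_d)$ with its distinct entries, a vector in $\mathbb R^N$ with $N=\binom{K+d}{K}$. Then $T=\Phi_{K_z}(B,w)/|w|$, where
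$$
\Phi_L(B,w):=\Big(\sum_{l=1}^L w_l\,b_l^{\alpha}\Big)_{|\alpha|\le d}\tag{2}
$$
and $b^\alpha=\prod_k b(k)^{\alpha_k}$. We regard $\Phi_L$ as a polynomial map of real arguments. A $K\times K$ matrix $H$ acts on moment vectors by $(H\cdot T)_t=H^{\otimes t}T_t$, and $H\cdot\Phi_L(B,w)=\Phi_L(HB,w)$.

An invertible $H$ does not change the number of terms needed in (2). It is therefore enough to estimate $T$ in an unknown basis.

> **Algorithm 1: Moment Fitting with Diagonal Deletion (MFDD)**
>
> **Input:** $A$, $K$, $\rho$, an order $d$ and a tolerance $\delta$.
>
> 1. Split the columns into halves $J_1,J_2$, and form $G=\mathcal P_{\text{off-diag}}(A_{:,J_1}A_{:,J_1}^\top)$.
> 2. Let $W$ minimize $\|G-W\|_\square$ among symmetric matrices with entries in $[0,n_z\rho^2]$. Let $\widehat U$ contain its $K$ leading eigenvectors, and put $u_i=\sqrt{n_y}\,\widehat U_{i,:}^\top$.
> 3. Put $\widehat T_0=1$ and, for $1\le t\le d$,
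> $$\widehat T_t=\frac1{|J_2|s^t}\sum_{j\in J_2}\ \sum_{i_1,\dots,i_t\text{ distinct}}A_{i_1j}\cdots A_{i_tj}\;u_{i_1}\otimes\cdots\otimes u_{i_t}.$$
> 4. Return the least $L$ for which $\|\Phi_L(B',w')-\widehat T\|\le\delta$ has a solution with the entries of $B'$ in $[-K,K]$ and those of $w'$ in $[0,1]$. Call it $\widehat K_z$, with $\widehat K_z=\infty$ if there is none.

The next two lemmas say that the moments of order below $\Delta$ are visible, and that little else is.

**Lemma 1.** *Let $H=n_y^{-1/2}\widehat U^\top Y$, so that $\|H\|\le1$. Uniformly over parameters with $\lambda_{\min}(T_2)\ge c$, we have $\|H^{-1}\|\le C$ with probability tending to one, and*
$$
\mathbb E\|\widehat T-H\cdot T\|\le e^{Cd}\Big\{\max_{t\le d}\Big(\frac{t!}{n_zs^t}\Big)^{1/2}+\frac1{n_y}\Big\}.
$$

**Lemma 2.** *If two models have the same rows, the same $\rho$ and the same $T_0,\dots,T_d$, then the laws of one column of $A$ are within total variation distance $\sum_{t>d}(2s)^t/t!$.*

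### 2.2 Counting Guarantee

Let $g(K,d)$ be the least $L$ for which the Jacobian of $\Phi_L$ has rank $N$ somewhere. This is the generic Waring rank: the number of $d$-th powers of linear forms needed to express a general complex form of degree $d$ in $K+1$ variables.

We use the following theorem of Alexander and Hirschowitz (1995). For general $b_1,\dots,b_L$, the map
$$
F\longmapsto\big(F(b_l),\nabla F(b_l)\big)_{l\le L}\tag{3}
$$
on polynomials of degree at most $d$ in $K$ variables has rank $\min\{N,(K+1)L\}$. The exceptions are exactly $d=2$ with $2\le L\le K$, and $(K,d,L)\in\{(2,4,5),(3,4,9),(4,3,7),(4,4,14)\}$.

The transposed Jacobian of $\Phi_L$ is (3) with $\nabla F(b_l)$ multiplied by $w_l$. Hence $g(K,2)=K+1$ and, for $d\ge3$,
$$
g(K,d)=\Big\lceil\frac1{K+1}\binom{K+d}{K}\Big\rceil+\mathbf 1\big\{(K,d)\in\{(2,4),(3,4),(4,3),(4,4)\}\big\}.\tag{4}
$$

**Theorem 1.** *Consider ScBM in the bounded regime.*

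1. *Let $K_z\le g(K,r)$. Run MFDD with $d=r$ and $\delta=(n_zs^r)^{-1/4}+n_y^{-1/2}$. Then $\mathbb P(\widehat K_z=K_z)\to1$ for every fixed $(B,w)$ outside a proper algebraic subset.*
2. *Let $g(K,r)\le L<L'$. There are fixed priors with bounded densities, one with $K_z=L$ and one with $K_z=L'$, between which every test has total error bounded away from zero.*

*Thus an estimator that is consistent at almost every parameter with $K\le K_z\le L$ exists if and only if $L\le g(K,r)$.*

**Remark 1.** An exceptional set is unavoidable. Let $t=\lfloor r/2\rfloor+1$, and place $t+1$ columns of $B$ on a line missing the origin. Gaussian quadrature replaces them by $t$ columns on the same segment without changing the moments of order at most $2t-1\ge r$. Add $K-2$ common columns to reach rank $K$. By Lemma 2, no estimator is consistent at every parameter with $K_z\le K+\lfloor r/2\rfloor$.

When $K_z$ grows, "almost every" needs a quantitative meaning.

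**Definition 2.** A sequence of priors on $(B,w)$ is *diffuse* if:

- (a) $\|T_2^{-1}\|$ is bounded in probability;
- (b) $B$ has density at most $C^{K_z}$;
- (c) $(B,w)$ has density at most $n_z^{o(D)}$, where $D$ is its number of coordinates.

Independent uniform entries are one example. The estimator does not know the prior.

**Theorem 2.** *Consider ScBM in the growing regime. Fix $\varepsilon\in(0,1)$ and put*
$$L^*=\frac{\Delta^K}{(K+1)!}.$$

1. *Let $K_z\le(1-\varepsilon)L^*$. Run MFDD with $d=\lfloor(1-\gamma)\Delta\rfloor$ and $\delta=n_y^{-\gamma/4}$, where $\gamma=\varepsilon/(4K)$. Under every diffuse prior, $\widehat K_z/K_z\to1$ in probability.*
2. *Let $(1+\varepsilon)L^*\le L<L'=O(L^*)$. There are diffuse priors, one with $K_z=L$ and one with $K_z=L'$, under which the laws of $A$ have total variation distance tending to zero.*

In the construction for part 2, every community has $n_z^{1-o(1)}$ members in expectation.

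### 2.3 Implications in the Balanced Regime

**Corollary 1.** *Let $n_y=n_z=n$ and $\rho=(\log n)^a/n$ with $0<a<1$. Then Theorem 2 applies, with*
$$
L^*\sim\frac1{(K+1)!}\Big(\frac{\log n}{(1-a)\log\log n}\Big)^{K}.
$$

So $(\log n)^{K-o(1)}$ column communities can be counted, although a typical column has only $O((\log n)^a)$ edges. The exponent $a$ affects only the leading constant.

## 3. Degree-Corrected Stochastic Co-Blockmodels

### 3.1 Model and Algorithm

**Definition 3.** Fix $c_0\in(0,1)$. A DCScBM has $Y$, $B$ and $\rho$ as in Definition 1, with no two columns of $B$ proportional. It also has:

- row parameters $\theta_y(i)\in[c_0,1]$, with $\Theta_y=\operatorname{diag}(\theta_y)$;
- positive measures $\nu_1,\dots,\nu_{K_z}$ on $[c_0,1]$, each with mass in $(0,1]$.

The pairs $(z_j,\theta_z(j))$ are independent, with $\mathbb P(z_j=l,\theta_z(j)\in d\theta)\propto\nu_l(d\theta)$. Given these pairs, the entries $A_{ij}\sim\mathrm{Bernoulli}(\rho\,\theta_y(i)B_{y_iz_j}\theta_z(j))$ are independent.

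Put $x_j=\theta_z(j)b_{z_j}$, $w_{lt}=\int\theta^t\,d\nu_l$ and $|w|=\sum_lw_{l0}$. We call $(B,(w_{lt})_{t\le d})$ the *coordinates of order $d$*. Now $T=\Phi^{\rm dc}_{K_z}(B,w)/|w|$, where
$$
\Phi^{\rm dc}_L(B,w):=\Big(\sum_{l=1}^Lw_{l,|\alpha|}\,b_l^\alpha\Big)_{|\alpha|\le d}.
$$
Each order has its own weights. We run MFDD with $\Phi^{\rm dc}_L$ in step 4. Lemmas 1 and 2 remain valid, with $H=n_y^{-1/2}\widehat U^\top\Theta_yY$.

### 3.2 Theoretical Guarantees

Let $g^{\rm dc}(K,d)$ be the least $L$ for which the Jacobian of $\Phi_L^{\rm dc}$ has rank $N$ somewhere. This is the generic simultaneous Waring rank of forms of degrees $1,\dots,d$ in $K$ variables (Comon et al., 2017; Angelini et al., 2018). For given $K$ and $d$, it can be found by evaluating Jacobian ranks at random points.

**Theorem 3.** *Under DCScBM in the bounded regime, Theorem 1 holds with $g^{\rm dc}(K,r)$ in place of $g(K,r)$. Algebraic sets and densities refer to the coordinates of order $r$. Moreover, $g^{\rm dc}(K,2)=K$.*

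**Theorem 4.** *Under DCScBM in the growing regime, Theorem 2 holds with*
$$L^*=\frac{\Delta^{K-1}}{(K-1)!}.$$
*Condition (c) of Definition 2 refers to the coordinates of order $\Delta$.*

**Remark 2.** When $n_zs^3=O(1)$, Theorem 3 shows that the rank is a real barrier: even counting is impossible beyond $K_y$. Theorem 4 holds for every $c_0<1$, so degree parameters that vary by one percent already cost a full power of $\Delta$. In the recovery conditions of Qing (2026), by contrast, bounded heterogeneity changes only constants.

## 4. Numerical Examples

The table lists the exact ScBM threshold (4). Stars mark the sporadic exceptions. No simulations are involved.

| | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|
| $K_y=2$ | 3 | 4 | 6* | 7 | 10 |
| $K_y=3$ | 4 | 5 | 10* | 14 | 21 |
| $K_y=4$ | 5 | 8* | 15* | 26 | 42 |

For example, $n_z=n_y^2$ and $\rho=n_y^{-3/2}\log^2n_y$ give $r=4$. Almost all columns are then isolated. Yet four row communities suffice to count up to 15 column communities, and not up to 16.

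## 5. Conclusion

Below the scale of exact column recovery, the number of countable column communities is a generic Waring rank set by the largest column degree. Degree correction lowers its order of growth by one power of that degree.

Several questions remain. In the growing regime we prove ratio consistency, and we do not know whether $K_z$ can be found exactly up to the same threshold. We make no claim that MFDD runs in polynomial time. The cases of growing $K_y$ and of $s\gtrsim\log n_z$ are not covered.

## Appendix A. Technical proofs under ScBM

We prove Lemmas 1 and 2 for both models at once. Thus the $x_j\in[0,1]^K$ are i.i.d., and the conditional edge probabilities are $p_{ij}=\rho\,\theta_y(i)x_j(y_i)\le\rho$. Lemmas 3–6 are in Section A.6.

### A.1 Proof of Lemma 1

*The basis.* Let $a_j$ be column $j$ of $A$ if that column has at least two edges, and zero otherwise. Put $m_j=\|a_j\|_1$. For $v\in\{\pm1\}^{n_y}$,
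$$
v^\top Gv=\sum_{j\in J_1}(v^\top a_j)^2-\sum_{j\in J_1}m_j .
$$
Since $m_j^2\le2m_j(m_j-1)$, the last sum has variance at most $2n_zs^2=2n_y\Lambda$.

Next, $(v^\top a_j)^2$ is a 2-Lipschitz function of $m_jv^\top a_j\in[-m_j^2,m_j^2]$ that vanishes at zero. Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\mathbb E\max_v\Big|\sum_j\{(v^\top a_j)^2-\mathbb E(v^\top a_j)^2\}\Big|
\le8\sum_i\mathbb E\Big|\sum_j\epsilon_jm_ja_j(i)\Big|
\le16\,n_y\sqrt{\Lambda(1+s)}.
$$
The last step uses $\mathbb E[m_j^2a_j(i)]\le4\rho(s+s^2)$. This holds because, when $a_j(i)=1$, the value $m_j$ is at most twice the number of other edges in the column.

The matrix $G-\mathbb EG$ has zero diagonal, so its norm $\|\cdot\|_\square$ is attained at a sign vector. Also $s\le\sqrt\Lambda$ by (1). Hence $\|G-\mathbb EG\|_\square=o_P(n_y\Lambda)$.

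We have $\mathbb EG=\mathcal P_{\text{off-diag}}(\bar G)$, where $\bar G=|J_1|\rho^2\Theta_yYT_2Y^\top\Theta_y$. The entries of $\bar G$ lie in $[0,\Lambda/n_y]$. So $\bar G$ is feasible in step 2, and its trace is at most $\Lambda$. Therefore $E=W-\bar G$ satisfies $\|E\|_\square\le2\|G-\bar G\|_\square=o_P(n_y\Lambda)$. By polarization,
$$
\|E\|^4\le\operatorname{tr}E^4=\sum_{i,k}E_{ik}\,E_{:,k}^\top E\,E_{:,i}\le2n_y^2(\Lambda/n_y)^3\|E\|_\square=o_P(\Lambda^4).
$$
The matrix $\bar G$ has rank $K$, and $\lambda_K(\bar G)\ge c\Lambda$. By the Davis–Kahan theorem, the largest principal angle between the column spaces of $\widehat U$ and $\Theta_yY$ tends to zero. Since $\sigma_K(\Theta_yY)\ge c\sqrt{n_y}$, the bound on $H^{-1}$ follows.

*The moments.* Condition on the columns in $J_1$. We have
$$
\sum_i\|u_i\|^2=Kn_y,\qquad\sum_i\|u_i\|\le\sqrt Kn_y,\qquad\sum_ip_{ij}u_i=sHx_j .
$$
Let $S_t$ be the inner sum in step 3 for one column. Its mean given $x_j$ differs from $(sHx_j)^{\otimes t}$ only through tuples with a repeated index. In Frobenius norm these contribute at most $\binom t2K^{t/2}s^t/n_y$. Grouping pairs of tuples by their number $k$ of common indices gives
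$$
\mathbb E\|S_t\|_F^2\le\sum_{k=0}^t\binom tk^2k!\,(Ks)^k(\sqrt Ks)^{2t-2k}\le(4K)^ts^{2t}\max_{k\le t}\frac{k!}{s^k}.
$$
Average over the independent columns in $J_2$, divide by $s^t$, and sum over $t\le d$. ∎

### A.2 Proof of Lemma 2

By inclusion–exclusion, a column has neighbourhood $S$ with probability
$$\sum_{R\supseteq S}(-1)^{|R\setminus S|}\,\mathbb E\prod_{i\in R}p_{ij}.$$
The two models give the same expectation when $|R|\le d$, and otherwise differ by at most $\rho^{|R|}$. Summing over $S$ bounds the distance by $\sum_{|R|>d}(2\rho)^{|R|}\le\sum_{t>d}(2s)^t/t!$. ∎

### A.3 Proof of Theorem 1

*Part 1.* Let $V_L$ be the Zariski closure of the image of $\Phi_L$. It is closed, and invariant under scalars and under invertible $H$.

We recall Palatini's classical argument that $V_{L-1}\ne V_L$ for $L\le g(K,r)$. If they were equal, $V_{L-1}$ would be stable under adding any point of the image of $\Phi_1$. That image is closed under scalars and spans $\mathbb R^N$, so $V_{L-1}=\mathbb R^N$. The components of $\Phi_{L-1}$ would then be algebraically independent, and its Jacobian would have rank $N$ somewhere. This contradicts $L-1<g(K,r)$.

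Hence $T\notin V_{K_z-1}$ for $(B,w)$ outside a proper algebraic subset. Since $s\to0$, Lemma 1 shows that
$$
\|\widehat T-H\cdot T\|\le\delta\quad\text{and}\quad\|H^{-1}\|\le C\tag{5}
$$
with probability tending to one. On this event $(HB,w/|w|)$ is feasible in step 4, so $\widehat K_z\le K_z$. Also $\operatorname{dist}(H\cdot T,V_{K_z-1})\ge c>2\delta$ eventually, so $\widehat K_z\ge K_z$.

*Part 2.* Since $L\ge g(K,r)$, there is an interior parameter $\xi_0$ with $L$ communities at which $B$ has rank $K$ and some $N\times N$ minor of the Jacobian is nonzero. A small ball $\mathcal G$ about $\xi_0$ satisfies the hypotheses of Lemma 6.

Let $\zeta$ describe $L'-L$ further communities, with uniform columns and with weights uniform on $[\tau/2,\tau]$ for a small fixed $\tau$. Lemma 6 couples parameters $\xi$ and $(\xi',\zeta)$ that have bounded densities and the same moments up to order $r$.

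By Lemma 2, each column can then be coupled with failure probability $O(s^{r+1})\le C/n_z$. The two networks agree with probability at least $(1-C/n_z)^{n_z}\ge c$, and this bounds the total error of every test from below. The final assertion of the theorem follows by dominated convergence. ∎

### A.4 Proof of Theorem 2

By Lemma 3 and (1), $e^{O(\Delta)}=n_y^{o(1)}=n_z^{o(1)}$. The numbers $N$, $L$ and $L'$ below are at most polynomial in $d$.

*Part 1.* Write $L=K_z$, fix $\eta\in(0,1/2)$, and let $L'=\lfloor(1-\eta)L\rfloor$. By condition (a), we may assume $\lambda_{\min}(T_2)\ge c$ at an arbitrarily small cost in probability. Lemmas 1 and 3 give
$$\mathbb E\|\widehat T-H\cdot T\|\le e^{Cd}(n_z^{-\gamma/2}+n_y^{-1})=o(\delta).$$
So (5) holds with probability tending to one, and then $\widehat K_z\le L$.

Suppose that (5) holds and $\widehat K_z\le L'$. Apply $H^{-1}$, whose action has norm $e^{O(d)}$, and multiply by $|w|\le L$. This shows that $\Phi_L(B,w)$ lies in a nonrandom set $\mathcal S$, namely the $e^{O(d)}\delta$-neighbourhood of
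$$\Phi_{L'}\big([-C,C]^{K\times L'}\times[0,L]^{L'}\big).$$
The map $\Phi_{L'}$ is $e^{O(d)}$-Lipschitz on this box. Using a grid of mesh $\delta$, we see that
$$
\mathcal S\text{ is covered by }(e^{O(d)}/\delta)^{(K+1)L'}\text{ cubes of side }e^{O(d)}\delta.\tag{6}
$$
It remains to show that $\{\Phi_L(B,w)\in\mathcal S\}$ has vanishing prior probability.

Put $D=(K+1)L$. The choice of $\gamma$ gives $D\le N$ eventually. By the Alexander–Hirschowitz theorem, some $D$ components of $\Phi_L$ form a map $\Psi:\mathbb R^D\to\mathbb R^D$ with Jacobian determinant
$$\pm P(B)\prod_lw_l^K,\qquad P\not\equiv0.$$
Here $P$ is a minor of (3) in the monomial basis. It has integer coefficients, so one of them has modulus at least one. Its degree in each variable is at most $(K+1)d$.

Let $\lambda=(\log n_z/d)^{1/2}\to\infty$. By Lemma 4 and condition (b),
$$
\mathbb P\big(|P(B)|\le e^{-2(K+1)d\lambda L}\big)\le C^L6^{KL}e^{-\lambda L}\to0 .
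$$
By condition (c), the joint density is at most $e^{\lambda'L}$ for some $\lambda'\to\infty$ with $\lambda'=o(\log n_z)$. Lemma 4 then gives
$$\mathbb P\Big(\prod_lw_l\le e^{-4\lambda'L}\Big)\le6^Le^{-\lambda'L}\to0.$$
Thus the Jacobian determinant has modulus at least $n_z^{-o(L)}$ on a set $\mathcal E$ of prior probability $1-o(1)$.

By (6), the projection of $\mathcal S$ on the chosen $D$ components has volume at most $e^{O(dL)}\delta^{(K+1)(L-L')}$. By Bézout's theorem, each point has at most $(d+1)^D$ preimages under $\Psi$ with nonzero Jacobian determinant. The area formula yields
$$
\operatorname{vol}\big(\mathcal E\cap\Phi_L^{-1}(\mathcal S)\big)\le n_z^{o(L)}\,\delta^{(K+1)\eta L}\le n_z^{-cL}.
$$
Multiplying by the density bound $n_z^{o(L)}$ proves part 1.

*Part 2.* Now choose $\gamma>0$ with $(1+\gamma)^{K+1}<1+\varepsilon$, and put $d=\lceil(1+\gamma)\Delta\rceil$. Then $L\ge(1+\gamma)N/(K+1)$ eventually. Consider the parameters with $L$ communities such that:

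- $w\in(1/3,2/3)^L$, and all entries of $B$ lie in $(L^{-2},1-L^{-2})$;
- $\lambda_{\min}(BB^\top/L)>1/24$;
- the Jacobian $J$ of $\Phi_L$ satisfies $\sigma_N(J)>e^{-Cd}$.

By Lemma 5 and the law of large numbers, they have volume at least $3^{-L}/2$.

Let $J_I$ be an $N\times N$ submatrix of $J$ with the largest absolute determinant. Cramer's rule gives $J=J_IX$ with all $|X_{ik}|\le1$. Hence $\sigma_N(J_I)>\sigma:=e^{-Cd}/\sqrt{ND}$, where $D=(K+1)L$. There are at most $2^D$ choices of $I$. For one of them, the open set $\mathcal G$ defined by the first two conditions and by $\sigma_N(J_I)>\sigma$ has volume at least $C^{-L}$.

On the unit cube, the Lipschitz constant of $J$ is polynomial in $d$. So Lemma 6 applies to $\mathcal G$ with $\varrho=\sigma e^{-d}$. Take $\zeta$ as in Section A.3, with $\tau=e^{-C'd}$ and $C'$ large. We obtain coupled parameters $\xi$ and $(\xi',\zeta)$, with $L$ and $L'$ communities, whose moments agree up to order $d$.

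Both have the same $T_2$, which is bounded below. The density of $\xi$ is at most $C^L$, and so is the conditional density of $\xi'$ given $\zeta$. The columns in $\zeta$ are uniform, and its weights have density at most $(2/\tau)^{L'}=n_z^{o(L')}$. Both priors are therefore diffuse. By Lemmas 2 and 3, the laws of $A$ are within total variation distance $n_z\sum_{t>d}(2s)^t/t!\to0$. ∎

### A.5 Proof of Corollary 1

Condition (1) holds, with $s=(\log n)^a$ and $\Lambda=s^2$. If $t\sim c\log n/\log\log n$, Stirling's formula gives $\log(t!/s^t)\sim c(1-a)\log n$. Hence $\Delta\sim\log n/((1-a)\log\log n)$. ∎

### A.6 Auxiliary lemmas under ScBM

**Lemma 3.** *In the growing regime, $\Delta=o(\log n_z)$. For fixed $\gamma\in(0,1)$,*
$$
\max_{t\le(1-\gamma)\Delta}\frac{t!}{s^t}\le n_z^{1-\gamma},\qquad n_z\sum_{t>(1+\gamma)\Delta}\frac{(2s)^t}{t!}\to0 .
$$

*Proof.* The sequence $\psi(t)=\log(t!/s^t)$ is convex, with $\psi(0)=0$ and $\psi(\Delta)\le\log n_z<\psi(\Delta+1)$. The first claim follows from $\Delta\log(\Delta/(es))\le\log n_z$ and $s=o(\log n_z)$.

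Convexity gives $\psi(t)\le(t/\Delta)\log n_z$ for $t\le\Delta$, which proves the second claim. It also gives $\psi(t)\ge t\log n_z/(\Delta+1)$ for $t>\Delta$. So the last expression is at most
$$n_z\sum_{t>(1+\gamma)\Delta}\big(2n_z^{-1/(\Delta+1)}\big)^t=n_z^{-\gamma+o(1)}.\qquad∎$$

The next lemma is a Remez-type bound. Its proof uses the coefficient inequality of Mahler (1960).

**Lemma 4.** *Let $P$ be a real polynomial in $m$ variables, of degree at most $p\ge1$ in each, with a coefficient of modulus at least one. Then, for $h>0$,*
$$\operatorname{vol}\{x\in[0,1]^m:|P(x)|\le e^{-2ph}\}\le6^me^{-h}.$$

*Proof.* For complex $z$, we have $\int_0^1|x-z|^{-1/2}dx\le4\max(1,|z|)^{-1/2}$. Indeed, the integral is always at most $2\sqrt2$, and $|x-z|\ge|z|/2$ when $|z|>2$.

Let $Q(x)=a\prod_i(x-z_i)$ have degree at most $p$, and put $M=|a|\prod_i\max(1,|z_i|)$. Every coefficient $q$ of $Q$ satisfies $|q|\le2^pM$. Hölder's inequality gives
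$$\int_0^1|Q|^{-1/(2p)}\le4M^{-1/(2p)}\le6|q|^{-1/(2p)}.$$
Apply this to one variable at a time, always keeping the coefficient polynomial that contains the large coefficient. We get $\int_{[0,1]^m}|P|^{-1/(2p)}\le6^m$, and Markov's inequality finishes the proof. ∎

Below, $\|F\|$ is the Euclidean norm of the coefficients of a polynomial $F$.

**Lemma 5 (stable interpolation).** *Fix $\gamma>0$, and let $b_1,\dots,b_L$ be independent and uniform on $[0,1]^K$. There is $C$ such that, for large $d$, each statement below holds with probability at least $0.8$.*

1. *If $L\ge(1+\gamma)N/(K+1)$, then $\max_l\{|F(b_l)|+\|\nabla F(b_l)\|\}\ge e^{-Cd}\|F\|$ for all $F$ of degree at most $d$.*
2. *If $L\ge(1+\gamma)\binom{K-1+d}{K-1}$, then $\max_l|F(b_l)|\ge e^{-Cd}\|F\|$ for all homogeneous $F$ of degree $d$.*

*Proof.* For part 1, take the first $\lceil N/(K+1)\rceil$ points. By the Alexander–Hirschowitz theorem, the matrix of (3) at these points has an $N\times N$ submatrix $M$ whose determinant is a nonzero integer polynomial. By Lemma 4, $|\det M|\ge e^{-C_1dN}$ with probability at least $0.9$.

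Since $\|M\|\le dN\le e^d$, at most $(C_1+1)N/C_2$ singular values of $M$ are below $e^{-C_2d}$. Let $V$ be the span of their right singular vectors, viewed as a space of polynomials.

We control $V$ with the remaining points, by the small-ball method of Koltchinskii and Mendelson (2015). By Lemma 4, every nonzero $f\in V$ satisfies $|f|\ge e^{-C_3d}\|f\|$ on a set of volume at least $1/2$. The sets $\{f\ge h\}$, with $f\in V$ and $h\in\mathbb R$, have VC dimension at most $\dim V+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), there is an absolute constant $C_0$ such that $C_0(\dim V+1)$ independent points meet all such sets of volume at least $1/4$, with probability at least $0.9$.

At least $\gamma N/(K+1)-1$ points remain, which is enough when $C_2$ is large. Thus $\max_l|f(b_l)|\ge e^{-C_3d}\|f\|$ for all $f\in V$.

Finally, write $F=f+f'$ with $f\in V$ and $f'\perp V$, and let $\mu$ be the maximum in part 1. Then
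$$\|f'\|\le e^{C_2d}\|MF\|\le e^{C_2d}\sqrt N\mu,\qquad\|f\|\le e^{C_3d}\big(\mu+\sqrt N\|f'\|\big).$$
Hence $\|F\|\le e^{Cd}\mu$.

The proof of part 2 is the same, with $M=(b_l^\alpha)_{|\alpha|=d}$ evaluated at the first $\binom{K-1+d}{K-1}$ points. Its determinant is not identically zero, because distinct monomials are linearly independent. ∎

**Lemma 6 (absorbing extra communities).** *Write the coordinates for $L$ communities as $\xi=(a,a^\circ)$, with $a\in\mathbb R^N$. Let $\mathcal G$ be a nonempty open set and let $\sigma,\varrho>0$. Suppose that, for every $\xi\in\mathcal G$:*

- *$\sigma_N(\partial_a\Phi_L(\xi))\ge\sigma$;*
- *the closed ball of radius $\varrho$ about $\xi$ consists of attainable coordinates, and $\|\partial_a\Phi_L-\partial_a\Phi_L(\xi)\|\le\sigma/2$ on it.*

*Let $\xi$ be uniform on $\mathcal G$. Let $\zeta$ be independent coordinates for $L'-L$ communities, with $\|\Phi_{L'-L}(\zeta)\|\le\sigma\varrho/4$. Then there is $\xi'$ within distance $\varrho$ of $\xi$ such that $\Phi_{L'}(\xi',\zeta)=\Phi_L(\xi)$. Its conditional density given $\zeta$ is at most $(3/2)^N/\operatorname{vol}\mathcal G$. The same holds for $\Phi^{\rm dc}$.*

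*Proof.* Fix $a^\circ$ and $\zeta$. Put $\phi=\Phi_L(\cdot,a^\circ)$ and $v=\Phi_{L'-L}(\zeta)$. The map
$$x\longmapsto x-\phi'(a)^{-1}\{\phi(x)-\phi(a)+v\}$$
is $1/2$-Lipschitz on the ball of radius $\varrho$ about $a$. So $\phi$ is injective on that ball. The map sends the ball of radius $\varrho/2$ into itself, and its fixed point $a'$ satisfies $\phi(a')+v=\phi(a)$. Set $\xi'=(a',a^\circ)$.

If $a_1$ and $a_2$ give the same $a'$, then $\phi(a_1)=\phi(a_2)$ and $\|a_1-a_2\|\le\varrho$, so $a_1=a_2$. Thus $a\mapsto a'$ is injective, and it is smooth by the implicit function theorem. Its inverse has derivative $\phi'(a)^{-1}\phi'(a')$, of norm at most $3/2$. A change of variables gives the density bound. ∎

## Appendix B. Technical proofs under DCScBM

### B.1 Proof of Theorem 3

The order-two component of $\Phi^{\rm dc}_L$ is a matrix of rank at most $L$, so $g^{\rm dc}(K,r)\ge K$. For $r=2$, take $L=K$, $B=I_K$, $w_{l1}=0$ and $w_{l2}=1$. The derivatives in $w_{l0}$ and $w_{l1}$ span orders zero and one. A variation $\dot B$ gives $\dot B+\dot B^\top$ in order two. Hence $g^{\rm dc}(K,2)=K$.

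The proof of part 1 in Section A.3 applies unchanged to $\Phi^{\rm dc}$.

For part 2, Lemma 7 gives an open box of attainable weights. Full-rank points of the Jacobian are dense, so $\xi_0$ can be chosen with its weights in this box. For each extra community, take a uniform column and $\tau$ times a uniform point of the box. The rest of Section A.3 applies unchanged. ∎

### B.2 Proof of Theorem 4

*Part 1.* Define $L$, $L'$, $\lambda$ and $\mathcal S$ as in Section A.4, using $\Phi^{\rm dc}$. Again it suffices to show that $\{\Phi_L^{\rm dc}(B,w)\in\mathcal S\}$ has vanishing prior probability.

Put $d_1=\lfloor(1-2\gamma)\Delta\rfloor$ and $q=d-d_1+1\sim\gamma\Delta$. Eventually $\binom{K-1+d_1}{K-1}\ge L$, so we can choose $L$ monomials of each degree $t\in[d_1,d]$. For fixed $B$, the corresponding $qL$ components are linear in the $qL$ weights $w_{lt}$ with $d_1\le t\le d$.

The determinant $P(B)$ of this linear map is a product of $q$ determinants of the form $\det(b_l^\alpha)$. It is a nonzero integer polynomial of degree at most $qd$ in each variable. By Lemma 4 and condition (b), with probability tending to one,
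$$|P(B)|\ge e^{-2qd\lambda L}=n_z^{-o(qL)}.$$

The chosen components of $\Phi_{L'}^{\rm dc}$ depend on only $(K+q)L'$ variables. As in (6), the projection of $\mathcal S$ on these components has volume at most
$$e^{O(dqL)}\,\delta^{qL-(K+q)L'}\le n_z^{o(qL)}\,\delta^{\eta qL/2},$$
where we used $q\to\infty$. Divide by $|P(B)|$, integrate over the other coordinates, and multiply by the density bound $n_z^{o(\Delta L)}$. The result tends to zero.

*Part 2.* Choose $\gamma$ and $d$ as in part 2 of Section A.4, so that $L\ge(1+\gamma)\binom{K-1+d}{K-1}$ eventually. Let $B$ be uniform on the set where Lemma 5(2) holds and $\lambda_{\min}(BB^\top/L)>1/24$. This set has volume at least $1/2$.

Let $F$ be homogeneous of degree $t\le d$. Multiplying it by the $(d-t)$-th power of the first variable preserves $\|F\|$ and does not increase $|F(b_l)|$. So Lemma 5(2) holds in every degree $t\le d$. Each map $v\mapsto\sum_lv_lb_l^{\otimes t}$ therefore has a right inverse on symmetric tensors, of norm $e^{O(d)}$.

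Take $w^\circ$ and $\varrho$ from Lemma 7. For the first prior, draw the vectors $(w_{lt})_{t\le d}$, $l\le L$, independently and uniformly from $w^\circ+[-\varrho,\varrho]^{d+1}$.

For the second prior, add $L'-L$ communities with uniform columns. Their weights are $\tau=e^{-C'd}$ times independent draws from the same box. For each $t\le d$, let $(v_{lt})_{l\le L}$ be the least-norm solution of
$$\sum_{l\le L}v_{lt}\,b_l^{\otimes t}=\sum_{l>L}w_{lt}\,b_l^{\otimes t},$$
and replace $w_{lt}$ by $w_{lt}-v_{lt}$ for $l\le L$. If $C'$ is large, then $|v_{lt}|\le\varrho$, so the new weights are attainable by Lemma 7. The two parameters have the same moments up to order $d$.

Given all columns and the extra weights, this replacement is a translation. Both joint densities are therefore at most $e^{O(d^2L')}=n_z^{o(\Delta L)}$, and so are their marginals on the coordinates of order $\Delta$. Both connectivity matrices have density at most 2. The common matrix $T_2$ is bounded below, because $w_{l2}\ge c_0^2/4$ under the first prior. Thus both priors are diffuse, and Lemmas 2 and 3 complete the proof. ∎

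### B.3 Auxiliary lemma under DCScBM

**Lemma 7.** *Let $\nu^\circ$ be the uniform measure of mass $1/2$ on $[c_0,1]$, and let $w^\circ$ be its moments of orders $0,\dots,d$, where $d\ge1$. There is $C$ such that, with $\varrho=e^{-Cd}$, every vector in $w^\circ+[-2\varrho,2\varrho]^{d+1}$ is the moment vector of a measure $(1+f)\nu^\circ$ with $|f|\le1/2$.*

*Proof.* Let $\Gamma=(\int\theta^{t+t'}d\nu^\circ)_{t,t'\le d}$. By Lemma 4, every polynomial $f$ of degree at most $d$ satisfies $|f|\ge e^{-O(d)}\|f\|$ on at least half of $[c_0,1]$. Hence $\lambda_{\min}(\Gamma)\ge e^{-O(d)}$.

Identifying $f$ with its coefficients, the measure $(1+f)\nu^\circ$ has moments $w^\circ+\Gamma f$. Given $v\in[-2\varrho,2\varrho]^{d+1}$, take $f=\Gamma^{-1}v$. Then $\sup|f|\le\sqrt{d+1}\,\|f\|\le1/2$ when $C$ is large. ∎
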